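\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Av}{\mathsf{A}}

\begin{document}

\title{Competing Epidemics over Uncorrelated Complex Networks: Global Convergence under General Recovery Times and the Value of Time-Varying Curing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study any number of competing SIS epidemics in the degree-based mean-field model of an uncorrelated network with finitely many degrees. Infectivity is constant during an infection. The recovery time may have any distribution with finite mean, depending on both the strain and the degree. We prove that the epidemic converges to the set of equilibria that maximize an explicit concave function. For almost all spreading rates, this set is one globally asymptotically stable equilibrium. If the mean recovery times do not depend on the degree, only the strains with the largest reproduction number can survive. This extends the two-strain stability theorems of Chen, Huang, Zhang, and Zhu, and it needs no homogeneity of recovery. For exponential recovery and curing rates that are uniform over the nodes, we then consider time-varying strategies. With equal spreading rates and convex nondecreasing costs, none of them improves on the optimal long-run cost of constant curing. For two strains with unequal spreading rates on a non-regular network, a periodic regime is strictly cheaper, provided that the costs are linear, the strains are weighted equally, and the constant optimum cures both strains without eliminating the disease.
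\end{abstract}

\begin{IEEEkeywords}
Competing epidemics, Complex networks, Non-Markovian recovery, Global stability, Optimal curing
\end{IEEEkeywords}

\section{Introduction}
Strains of a pathogen, like rival pieces of malware, compete for the same susceptible nodes. An operator who pays for curing needs to know which strains will remain and at what level. Chen, Huang, Zhang, and Zhu \cite{chen} answered this question for two susceptible-infected-susceptible (SIS) epidemics in the degree-based mean-field model. Their central result \cite[Theorems 3--5]{chen} concerns the reproduction numbers $T_1$ and $T_2$. If both are below one, the disease-free equilibrium is globally asymptotically stable. If one of them exceeds both one and its rival, the equilibrium carrying that strain alone is globally asymptotically stable. Their curing strategy minimizes a cost over these equilibria.

That analysis takes recovery times to be exponential and curing rates to be constant. The first assumption excludes a course of treatment of fixed length, a patch applied at a deadline, and heavy-tailed repair times. Such protocols turn the model into a system of integral equations, in which nodes infected together may recover together and start a new wave. The second assumption leaves open whether an equilibrium is the right target at all. Several strains and time-varying strategies are both listed as future work in \cite{chen}.

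This paper makes the following contributions. All of them concern uncorrelated networks with finitely many degrees.
\begin{enumerate}
\item We prove global convergence for any number of strains with constant infectivity and arbitrary strain- and degree-dependent recovery laws of finite mean (Theorem~\ref{thm:main}). The attracting set depends on the laws only through their means. For almost all spreading rates it is a globally asymptotically stable equilibrium.
\item We deduce competitive exclusion when the means do not depend on the degree, including ties and the critical case (Corollary~\ref{cor:excl}). We also show that stability can be lost if infectivity declines during an infection, however slightly (Proposition~\ref{prop:sharp}).
\item For the dynamics of \cite{chen} with any number of strains and equal spreading rates, we prove that no time-varying strategy beats the optimal constant cost, for all convex nondecreasing costs (Theorem~\ref{thm:const}).
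\item For two strains with unequal spreading rates on a non-regular network, we construct periodic regimes with lower mean prevalence than constant curing of the same mean effort (Theorem~\ref{thm:per}). For linear costs, equal weights and an interior optimum, constant curing is therefore optimal exactly when the spreading rates agree (Corollary~\ref{cor:iff}).
\end{enumerate}

\subsection{Related Work}
The degree-based model is due to Pastor-Satorras and Vespignani \cite{psv}, and exclusion by the largest reproduction number goes back to Bremermann and Thieme \cite{bt}. For two viruses with exponential recovery, convergence on general graphs has been studied through monotone systems theory \cite{doshi,ye}. The three-virus system is not monotone \cite{gracy}, so that method does not apply here.

The closest earlier result is by Yang, Kuniya, and Luo \cite{ykl}. They consider a multi-strain SIS model with infection age on complex networks, and prove global stability under the additional assumption that the recovery rate is homogeneous. Theorem~\ref{thm:main} makes no such assumption. It does require constant infectivity, so it does not contain their theorem, and Proposition~\ref{prop:sharp} shows that the two restrictions cannot both be dropped. For one strain in a well-mixed population with a general infectious period, global stability was proved by Nakata and R\"ost \cite{nr}. One strain with infection age on a network is treated in \cite{cstf}. The multi-strain results in \cite{meehan,girel} concern well-mixed populations in which susceptibles are supplied by recruitment.

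Our Lyapunov functional combines two known ingredients. Its memory term is of the kind used by Levin and Londen for scalar Volterra equations with nonincreasing kernels \cite{levin,londen}. Entropy expressions similar to its other term appear in Clancy's study of persistence times for one strain in a heterogeneous population \cite{clancy}.

Pulsed curing of one strain is studied in \cite{pulse} under a different cost, the number of curing operations. Our proof of Theorem~\ref{thm:const} reduces the network to scalar bilinear equations. The averaging inequality for one such equation is known from the study of bottleneck systems \cite{ams}, and we include its short proof.

\subsection{Organization of the Paper}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:stab} characterizes the equilibria and proves the main theorem. Section~\ref{sec:opt} gives conditions under which constant curing is optimal, and Section~\ref{sec:per} constructs better periodic strategies. Section~\ref{sec:ex} works out two examples, and Section~\ref{sec:concl} concludes.

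\section{Problem Formulation}\label{sec:model}
Let $\mathcal K$ be a set of $n$ positive degrees, with $n$ finite, and let $P(k)>0$ be the degree distribution. Isolated nodes play no role in transmission and are omitted. Put
\[
q_k=\frac{kP(k)}{\langle k\rangle},\qquad
\kappa=\sum_k q_kk=\frac{\langle k^2\rangle}{\langle k\rangle}.
\]
The network is \emph{regular} if $n=1$. There are $m$ strains, with spreading rates $\zeta_i>0$. We write $I_{i,k}$ for the fraction of degree-$k$ nodes that carry strain $i$, and
\[
S_k=1-\sum_i I_{i,k},\quad \Theta_i=\sum_kq_kI_{i,k},\quad \bar I_i=\sum_kP(k)I_{i,k}.
\]

An infection of a degree-$k$ node by strain $i$ lasts for a random time $D_{i,k}>0$. Let $F_{i,k}(\tau)=\Pr(D_{i,k}>\tau)$. Our only assumption on this law is
\[
\mu_{i,k}:=\E D_{i,k}=\int_0^\infty F_{i,k}(\tau)\,d\tau<\infty .
\]
The law includes the effect of any curing protocol based on the strain, the degree and the time since infection. With $*$ denoting convolution on $[0,t]$, the dynamics are
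\begin{equation}\label{eq:model}
I_{i,k}(t)=I^0_{i,k}(t)+\zeta_ik\,\big(F_{i,k}*(S_k\Theta_i)\big)(t).
\end{equation}
Here $I^0_{i,k}(t)$ counts the infections present at time $0$ that have not ended by time $t$.

The initial data are \emph{admissible} if each $I^0_{i,k}$ is right-continuous and nonincreasing with limit zero, and if $S_k(0)>0$ and $\Theta_i(0)>0$ for all $k$ and $i$. A strain with $\Theta_i(0)=0$ never appears and can be deleted. All global statements below refer to admissible data.

Taking $F_{i,k}(\tau)=e^{-(\gamma_i+u_i)\tau}$ and $I^0_{i,k}=I_{i,k}(0)F_{i,k}$ gives
\begin{equation}\label{eq:ode}
\dot I_{i,k}=\zeta_ikS_k\Theta_i-(\gamma_i+u_i)I_{i,k},
\end{equation}
with recovery rates $\gamma_i>0$ and curing rates $u_i\ge0$. For $m=2$ this is the model of \cite{chen}. In \eqref{eq:ode} the condition $S_k(0)>0$ is no restriction, since $S_k(t)>0$ for all $t>0$.

We will use one differentiation rule. Let $F$ be the survival function of $D$, and let $f$ be bounded, measurable and zero on $(-\infty,0)$. By Fubini's theorem $(F*f)(t)=\E\int_{t-D}^tf$. Hence $F*f$ is Lipschitz, and for almost every $t$,
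\begin{equation}\label{eq:rule}
(F*f)'(t)=\E\,[f(t)-f(t-D)].
\end{equation}

\begin{lemma}\label{lem:wp}
For admissible data, \eqref{eq:model} has a unique locally bounded solution on $[0,\infty)$. It satisfies $I_{i,k}\ge0$. The functions $S_k$ and $\Theta_i$ take values in $(0,1]$ and are bounded away from zero on bounded intervals.
\end{lemma}

\begin{proof}
Replace $S_k$ and $\Theta_i$ in the convolution by their projections onto $[0,1]$. The nonlinearity is then bounded and globally Lipschitz, so Picard iteration gives a global solution, which is nonnegative.

By \eqref{eq:rule}, $S_k$ is the sum of a nondecreasing right-continuous function and a Lipschitz function whose derivative is at least $-c\max(S_k,0)$, where $c=k\sum_i\zeta_i$. Thus $e^{ct}S_k(t)$ is nondecreasing as long as $S_k$ is positive, and $S_k(t)\ge S_k(0)e^{-ct}$ for all $t$. The projections are therefore inactive. Uniqueness follows from Gronwall's inequality.

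By right-continuity, $\Theta_i\ge\Theta_i(0)/2$ on some interval $[0,t_0]$ with $t_0>0$. The function $Y=\sum_kq_k\zeta_ik\,F_{i,k}*(S_k\Theta_i)$ is continuous, and $Y\le\Theta_i$. Since $F_{i,k}>0$ near zero, $Y(t)>0$ whenever $t>0$ and $\Theta_i>0$ on $[0,t)$. Hence $Y$ has no first zero in $[t_0,\infty)$, which proves the claim for $\Theta_i$.
\end{proof}

\section{Network Equilibrium and Stability Analysis}\label{sec:stab}

\subsection{Equilibrium Analysis}
Define
\[
r_{i,k}=\zeta_ik\mu_{i,k},\qquad R_i(S)=\sum_kq_kr_{i,k}S_k .
\]
Thus $R_i(S)$ is the reproduction number of strain $i$ when the susceptible profile is $S$. An \emph{equilibrium} is a vector $I\ge0$ with $I_{i,k}=r_{i,k}S_k\Theta_i$. Through $\theta_i=\Theta_i$, equilibria correspond to the vectors $\theta\in\mathbb R^m_+$ that satisfy
\begin{equation}\label{eq:equil}
S_k=\frac1{1+\sum_jr_{j,k}\theta_j},\qquad \theta_i\,(R_i(S)-1)=0 .
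\end{equation}
An equilibrium is \emph{saturated} if also $R_i(S)\le1$ for every $i$. Let $\mathcal E^*$ be the set of saturated equilibria, and let
\[
\Phi(\theta)=\sum_kq_k\log\Big(1+\sum_jr_{j,k}\theta_j\Big)-\sum_j\theta_j .
\]

\begin{proposition}\label{prop:eq}
The saturated equilibria correspond to the maximizers of $\Phi$ on $\mathbb R^m_+$. They exist and share one susceptible profile $S^*$. Over all equilibria, $S$ takes at most $2^m$ values.
\end{proposition}

\begin{proof}
The function $\Phi$ is concave, tends to $-\infty$ as $|\theta|\to\infty$, and has $\partial_i\Phi=R_i-1$. So it attains its maximum, and saturation is its first-order optimality condition. The first sum in $\Phi$ is strictly concave in the vector $(\sum_jr_{j,k}\theta_j)_k$, and the second is linear. All maximizers therefore share this vector, and hence $S$.

An equilibrium with support $\mathcal B=\{i:\theta_i>0\}$ maximizes $\Phi$ on the face where $\theta_j=0$ for $j\notin\mathcal B$. By the same argument, its profile $S$ is determined by $\mathcal B$.
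\end{proof}

Let $\mathcal A=\{i:R_i(S^*)=1\}$, which may be empty. If the vectors $(r_{i,k})_k$, $i\in\mathcal A$, are linearly independent, then \eqref{eq:equil} shows that $\mathcal E^*$ is a single point $I^*$.

\begin{definition}
The parameters are \emph{nondegenerate} if these vectors are linearly independent and $\Theta_i^*>0$ for all $i\in\mathcal A$.
\end{definition}

\begin{proposition}\label{prop:gen}
For a fixed network and fixed recovery laws, Lebesgue-almost every $(\zeta_1,\dots,\zeta_m)$ is nondegenerate.
\end{proposition}

\begin{proof}
In the degenerate case there are a saturated $\theta$ and an index $j\in\mathcal A$ with $\theta_j=0$. Indeed, if the vectors are dependent, we can move $\theta$ along a linear dependence, which preserves $S$, until a coordinate in $\mathcal A$ vanishes. Let $\mathcal B$ be the support of $\theta$, and put $\xi_l=\zeta_l\theta_l$. Then
\[
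\frac1{\zeta_i}=\sum_k\frac{q_kk\mu_{i,k}}{1+k\sum_{l\in\mathcal B}\mu_{l,k}\xi_l},\qquad i\in\mathcal B\cup\{j\}.
\]
These $|\mathcal B|+1$ numbers lie in the image of a fixed smooth map of $|\mathcal B|$ variables, which is a null set. There are finitely many pairs $(\mathcal B,j)$.
\end{proof}

\subsection{Stability Analysis of Equilibria}
An equilibrium $I^*$ is the constant solution of \eqref{eq:model} with data $I^{0*}_{i,k}(t)=I^*_{i,k}\mu_{i,k}^{-1}\int_t^\infty F_{i,k}$. We call it \emph{stable} if $\sup_t|I(t)-I^*|$ tends to zero with $\sup_t|I^0(t)-I^{0*}(t)|$. For \eqref{eq:ode} this is Lyapunov stability. The following is the main result.

\begin{theorem}\label{thm:main}
Consider \eqref{eq:model} with any number of strains and any recovery laws of finite mean.
\begin{enumerate}
\item For all admissible data, $S(t)\to S^*$ and $\operatorname{dist}(I(t),\mathcal E^*)\to0$ as $t\to\infty$.
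\item If the parameters are nondegenerate, then $I^*$ is also stable, and hence globally asymptotically stable.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of part 1]
\emph{Step 1: dissipation.} Put $y_{i,k}(t)=S_k(t)\Theta_i(t)$ for $t\ge0$, and $y_{i,k}(t)=0$ for $t<0$. Let $X_{i,k}=\zeta_ik\,F_{i,k}*y_{i,k}$, so that $I=I^0+X$. Let $h(y)=y\log y-y$, with $h(0)=0$. Define
\begin{align*}
U(I)&=\sum_kq_kh(S_k)-\sum_ih(\Theta_i),\\
V(t)&=U(I(t))+\sum_{i,k}q_k\zeta_ik\,\big(F_{i,k}*h(y_{i,k})\big)(t).
\end{align*}
Since $|h|\le1$ on $[0,1]$, we have $|V|\le1+m+\sum_{i,k}q_kr_{i,k}$. The key identity is
\begin{equation}\label{eq:grad}
\frac{\partial U}{\partial I_{i,k}}=-q_k\log(S_k\Theta_i)\ge0 .
\end{equation}

By Lemma~\ref{lem:wp}, on $[0,T]$ the path $I$ stays in a compact convex set on which $U$ is smooth and \eqref{eq:grad} holds. Apply the chain rule for functions of bounded variation. Both the continuous part and the jumps of the nonincreasing function $I^0$ contribute nonpositive terms, by \eqref{eq:grad}. Therefore
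\[
U(I(T))-U(I(0))\le-\sum_{i,k}q_k\int_0^T\dot X_{i,k}\log y_{i,k}\,dt .
\]
Now apply \eqref{eq:rule} to $y_{i,k}$ and to $h(y_{i,k})$. Writing $y=y_{i,k}(t)$ and $y^-=y_{i,k}(t-D_{i,k})$, we obtain
\begin{multline*}
V(0)-V(T)\ge\sum_{i,k}q_k\zeta_ik\\
\times\int_0^T\E\big[h(y^-)-h(y)-h'(y)(y^--y)\big]dt .
\end{multline*}
Because $h''\ge1$ on $(0,1]$, the bracket is at least $(y-y^-)^2/2$. Also $\dot X_{i,k}=\zeta_ik\,\E[y-y^-]$. Jensen's inequality gives
\[
\sum_{i,k}\frac{q_k}{2\zeta_ik}\int_0^T\dot X_{i,k}^2\,dt\le V(0)-V(T).
\]
Since $V$ is bounded, $\dot X\in L^2(0,\infty)$.

\emph{Step 2: limit points are equilibria.} By the Cauchy--Schwarz inequality, $X(t)-X(t-\tau)\to0$ for each fixed $\tau$. The same holds for $I$, because $I^0\to0$. Suppose that $I(t_l)\to I^\infty$ with $t_l\to\infty$. Then $y_{i,k}(t_l-\tau)\to S_k^\infty\Theta_i^\infty$ for every $\tau$, and dominated convergence in \eqref{eq:model} shows that $I^\infty$ is an equilibrium.

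The limit points of $I$ are those of the bounded continuous path $X$, so they form a connected set. By Proposition~\ref{prop:eq}, $S$ takes finitely many values on this set, so it is constant there. Hence $S(t)$ converges to a positive vector $S^\infty$.

\emph{Step 3: limit points are saturated.} Suppose that $R_i(S^\infty)>1$. Choose $\epsilon\in(0,1)$ and $0<a<b$ with
\[
\rho:=(1-\epsilon)\sum_kq_k\zeta_ikS_k^\infty\int_a^bF_{i,k}(\tau)\,d\tau>1 .
\]
Choose $t_0$ such that $S(t)\ge(1-\epsilon)S^\infty$ for $t\ge t_0$. Then \eqref{eq:model} gives
\begin{equation}\label{eq:invade}
\Theta_i(t)\ge\rho\inf_{[t-b,\,t-a]}\Theta_i,\qquad t\ge t_0+b .
\end{equation}
By Lemma~\ref{lem:wp}, $\Theta_i\ge c>0$ on $[t_0,t_0+b]$. Induction in steps of length $a$ extends this bound to $[t_0,\infty)$. So $\liminf\Theta_i\in[c,1]$, while \eqref{eq:invade} yields $\liminf\Theta_i\ge\rho\liminf\Theta_i$. This is impossible. Every limit point thus lies in $\mathcal E^*$, and $S^\infty=S^*$.
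\end{proof}

For part 2 we use the Paley--Wiener theorem \cite[Ch.~2, Theorem~4.1]{gls} in the following form. Let $A$ be an integrable matrix function on $[0,\infty)$ whose Laplace transform satisfies $\det(\mathrm{Id}-\hat A(\lambda))\ne0$ for $\operatorname{Re}\lambda\ge0$. Then there is an integrable $\Gamma$ such that, for locally integrable $x$ and $\phi$, the equation $x=\phi+A*x$ implies $x=\phi+\Gamma*\phi$.

\begin{proof}[Proof of part 2]
For a vector $x=(x_{i,k})$, put $\vartheta_i=\sum_kq_kx_{i,k}$ and $\eta_k=\sum_ix_{i,k}$. Let $\mathbf F=\operatorname{diag}(F_{i,k})$ and $f=I^0-I^{0*}$. The deviation $x=I-I^*$ satisfies
\begin{equation}\label{eq:dev}
x=f+\mathbf F*(Bx+Q(x)),
\end{equation}
where
\[
(Bx)_{i,k}=\zeta_ik(S_k^*\vartheta_i-\Theta_i^*\eta_k),\quad Q(x)_{i,k}=-\zeta_ik\vartheta_i\eta_k .
\]
Let $\operatorname{Re}\lambda\ge0$, and let a complex vector $x$ satisfy $x=\hat{\mathbf F}(\lambda)Bx$. We show that $x=0$.

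If $i\notin\mathcal A$, then $\Theta_i^*=0$, and so $|\vartheta_i|\le R_i(S^*)|\vartheta_i|$. Hence $\vartheta_i=0$ and $x_{i,k}=0$. For $i\in\mathcal A$ we have $I^*_{i,k}>0$ and
\[
x_{i,k}=I^*_{i,k}\varphi_{i,k}e_{i,k},\quad
\varphi_{i,k}=\frac{\hat F_{i,k}(\lambda)}{\mu_{i,k}},\quad
e_{i,k}=\frac{\vartheta_i}{\Theta_i^*}-\frac{\eta_k}{S_k^*}.
\]
Multiplying by $q_k\overline{e_{i,k}}$ and summing over $i\in\mathcal A$ and $k$ gives
\begin{equation}\label{eq:real}
\sum_{i,k}q_kI^*_{i,k}\varphi_{i,k}|e_{i,k}|^2
=\sum_{i}\frac{|\vartheta_i|^2}{\Theta_i^*}-\sum_k\frac{q_k|\eta_k|^2}{S_k^*}.
\end{equation}

Suppose first that $\lambda=\alpha+\mathrm j\omega$ with $\omega\ne0$, where $\mathrm j^2=-1$. By conjugation we may take $\omega>0$. The function $e^{-\alpha\tau}F_{i,k}(\tau)$ is the survival function of some random time $D'$, so
\[
\hat F_{i,k}(\lambda)=\frac{\E[1-e^{-\mathrm j\omega D'}]}{\mathrm j\omega}.
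\]
Its imaginary part is $-\E[1-\cos\omega D']/\omega\le0$, and this vanishes only if $\hat F_{i,k}(\lambda)=0$. The right side of \eqref{eq:real} is real. Hence each pair $(i,k)$ has $\varphi_{i,k}=0$ or $e_{i,k}=0$, and $x=0$.

Suppose next that $\lambda\ge0$ is real, so that $0<\varphi_{i,k}\le1$. By Cauchy--Schwarz, the left side of \eqref{eq:real} is at least
\[
\sum_{i,k}\frac{q_k|x_{i,k}|^2}{I^*_{i,k}}\ge\sum_i\frac{|\vartheta_i|^2}{\Theta_i^*}.
\]
So $\eta=0$ and equality holds, which means that $x_{i,k}=b_iI^*_{i,k}$ for some numbers $b_i$. Then $\sum_{i\in\mathcal A}b_i\Theta_i^*r_{i,k}=0$ for all $k$, and linear independence gives $x=0$.

The Paley--Wiener theorem now applies to \eqref{eq:dev}, with $A=\mathbf FB$ and $\phi=f+\mathbf F*Q(x)$. For some constant $M$ it gives
\[
|x(t)|\le M\Big(\|f\|_\infty+\sup_{[0,t)}|x|^2\Big).
\]
If $f=0$, then $x=0$ by uniqueness. Let $0<4M^2\|f\|_\infty<1$. At a first time with $|x(t)|\ge2M\|f\|_\infty$, the inequality would give $|x(t)|<2M\|f\|_\infty$. Since $x$ is right-continuous, it follows that $\sup_t|x(t)|\le2M\|f\|_\infty$.
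\end{proof}

We now specialize to curing that gives all degrees the same mean recovery time. For $\sigma\in(0,\kappa]$, let $z(\sigma)\ge0$ be the unique solution of
\begin{equation}\label{eq:z}
\sum_k\frac{q_kk}{1+kz}=\sigma .
\end{equation}

\begin{corollary}\label{cor:excl}
Suppose that $\mu_{i,k}=\mu_i$ for all $k$. Put $\psi_i=\zeta_i\mu_i$, $T_i=\psi_i\kappa$ and $T_{\max}=\max_iT_i$.
\begin{enumerate}
\item If $T_{\max}\le1$, all strains die out. If $T_{\max}<1$, the disease-free equilibrium is globally asymptotically stable.
\item If $T_{\max}>1$, every strain with $T_i<T_{\max}$ dies out, and $\sum_iI_{i,k}\to kz/(1+kz)$ with $z=z(\kappa/T_{\max})$.
\item If $T_i>1$ and $T_i>T_j$ for all $j\neq i$, the equilibrium carrying strain $i$ alone is globally asymptotically stable.
\end{enumerate}
\end{corollary}

\begin{proof}
At a saturated equilibrium, $S_k=1/(1+kz)$ with $z=\sum_j\psi_j\theta_j$. Moreover $R_i=T_i\sigma/\kappa$, with $\sigma$ given by \eqref{eq:z}. If $z=0$, saturation means $T_{\max}\le1$. If $z>0$, then $\sigma<\kappa$ and $\max_iR_i=1$. In that case $T_{\max}=\kappa/\sigma>1$, and only strains with $T_i=T_{\max}$ are present.

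The set $\mathcal A$ is empty when $T_{\max}<1$. In case 3 it equals $\{i\}$, with $\theta_i>0$. Both cases are nondegenerate, and Theorem~\ref{thm:main} gives all the claims.
\end{proof}

\textit{Remark:} For two strains with exponential recovery, Corollary~\ref{cor:excl} contains \cite[Theorems 3--5]{chen}. The proof given there for the exclusive equilibrium normalizes both removal rates to one, which is a change of time only if $\gamma_1+u_1=\gamma_2+u_2$. The argument above needs no normalization.

\textit{Remark:} Degree-dependent curing can produce coexistence. Suppose that the $m$ vectors $(\mu_{i,k})_k$ are linearly independent. Set $S_k=1/(1+k\sum_j\mu_{j,k})$ and $1/\zeta_i=\sum_kq_kk\mu_{i,k}S_k$. Then $\theta_i=1/\zeta_i$ solves \eqref{eq:equil} with every $R_i=1$. By Theorem~\ref{thm:main}, all $m$ strains coexist at a globally asymptotically stable equilibrium.

\subsection{The Role of Constant Infectivity}
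Take one strain on a regular network, with infections of length exactly one. Let the infectivity at infection age $\tau$ be proportional to $\beta(\tau)\ge0$, where $\int_0^1\beta=1$, and let $T_1>1$ be the reproduction number. The incidence $b$ then satisfies
\[
b(t)=T_1\Big(1-\int_0^1b(t-\tau)d\tau\Big)\int_0^1\beta(\tau)b(t-\tau)d\tau ,
\]
with endemic equilibrium $b^*=1-1/T_1$. Theorem~\ref{thm:main} covers $\beta\equiv1$. Temporary immunity is known to cause oscillations in equations of this form \cite{dm}. The same effect occurs arbitrarily close to $\beta\equiv1$.

\begin{proposition}\label{prop:sharp}
Let $\beta$ be continuous, nonincreasing and nonconstant on $[0,1]$. For all large $T_1$, the linearization at $b^*$ has an exponentially growing solution.
\end{proposition}

\begin{proof}
With $\epsilon=1/(T_1-1)$, the characteristic equation for $\lambda\neq0$ is
\[
1-e^{-\lambda}=\epsilon\lambda(\hat\beta(\lambda)-1).
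\]
At $\epsilon=0$ it has the simple root $2\pi\mathrm j$. The implicit function theorem gives a root $\lambda(\epsilon)$ with $\lambda'(0)=2\pi\mathrm j(\hat\beta(2\pi\mathrm j)-1)$. Hence
\[
\operatorname{Re}\lambda'(0)=2\pi\int_0^{1/2}[\beta(\tau)-\beta(1-\tau)]\sin2\pi\tau\,d\tau>0.\qedhere
\]
\end{proof}

\section{Optimal Curing Strategy Design}\label{sec:opt}
In this section and the next, the dynamics are \eqref{eq:ode}. The curing rates $\mathbf u(t)\in\mathbb R^m_+$ may be any locally bounded measurable functions. The long-run cost is
\[
C=\limsup_{T\to\infty}\frac1T\int_0^T\Big[c_1(\mathbf u(t))+c_2\Big(\sum_iw_i\bar I_i(t)\Big)\Big]dt .
\]
The weights $w_i$ are positive. The functions $c_1$ and $c_2$ are nonnegative, continuous, convex and nondecreasing. For $m=2$ and constant $\mathbf u$, this is the objective of \cite{chen}.

\subsection{Constant Strategies}
For $\sigma\in(0,\kappa]$ define
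\[
J(\sigma)=\sum_k\frac{P(k)\,kz(\sigma)}{1+kz(\sigma)},\qquad
u^\sigma_j=\max(\zeta_j\sigma-\gamma_j,0).
\]
Put $\sigma_i=\min(\gamma_i/\zeta_i,\kappa)$ and
\begin{equation}\label{eq:Cstar}
C^*=\min_i\ \min_{\sigma_i\le\sigma\le\kappa}\big[c_1(\mathbf u^\sigma)+c_2(w_iJ(\sigma))\big].
\end{equation}

\begin{proposition}\label{prop:static}
From every admissible initial state, the infimum of $C$ over constant strategies is $C^*$. Each inner problem in \eqref{eq:Cstar} is convex.
\end{proposition}

\begin{proof}
For a constant $\mathbf u$, let $\sigma=\min(\kappa,\min_j(\gamma_j+u_j)/\zeta_j)$. Then $\mathbf u\ge\mathbf u^\sigma$. By Corollary~\ref{cor:excl}, the total prevalence tends to $J(\sigma)$, and every strain that does not die out has $\zeta_i\sigma=\gamma_i+u_i\ge\gamma_i$. Thus $C\ge C^*$.

Conversely, take a pair $(i,\sigma)$ as in \eqref{eq:Cstar}, and add $\epsilon>0$ to every component of $\mathbf u^\sigma$ except the $i$th. Then all other strains die out and $\bar I_i\to J(\sigma)$. Now let $\epsilon\to0$.

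Differentiation gives $J'(\sigma)=-\langle k\rangle/\E_z[k^2]$, where $\E_z$ uses weights proportional to $P(k)k(1+kz)^{-2}$. The $z$-derivative of $\E_z[k^2]$ is $-2\operatorname{Cov}_z(k^2,k/(1+kz))\le0$. Since $z$ decreases with $\sigma$, the function $J$ is convex. Each $u_j^\sigma$ is convex too, which proves the last claim.
\end{proof}

\subsection{A Change of Coordinates}
The function $g(\xi)=\sum_kq_kk/(k-\xi)$ increases between its poles. Its zeros are therefore simple, with exactly one between each pair of consecutive degrees, and there are no others. Let $\mathcal V$ be the set of these $n-1$ zeros. For $x\in\mathbb R^{\mathcal K}$ and $v\in\mathcal V$, define
\begin{align*}
\Theta[x]&=\sum_kq_kx_k,& \sigma[x]&=\sum_kq_kk(1-x_k),\\
N[x]&=\sum_kP(k)x_k,& L_v[x]&=\sum_k\frac{q_kk\,x_k}{k-v}.
\end{align*}
The $n$ forms $\Theta$ and $L_v$ are linear coordinates on $\mathbb R^{\mathcal K}$, because the Cauchy matrix $(1/(k-v))$, with $v\in\mathcal V\cup\{0\}$, is nonsingular. Since $g(v)=0$,
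\begin{equation}\label{eq:shift}
L_v\big[(k(1-x_k))_k\big]=\sigma[x]-vL_v[x].
\end{equation}
For $\theta\ge0$ and $\sigma>0$, let $H_v(\theta,\sigma)=\theta\sigma/(\sigma+v\theta)$.

\begin{lemma}\label{lem:coord}
There are constants $a_v>0$ such that, identically in $x$,
\begin{align}
1&=\frac\sigma\kappa+\Theta+\sum_va_vL_v,\label{eq:A}\\
\frac N{\langle k\rangle}&=\frac\Theta\kappa+\sum_v\frac{a_v}v(\Theta-L_v).\label{eq:B}
\end{align}
Moreover, let $x\in[0,1]^{\mathcal K}$ have $\sigma=\sigma[x]>0$.
\begin{enumerate}
\item If $L_v[x]\le H_v(\Theta[x],\sigma)$ for all $v$, then $N[x]\ge J(\sigma)$.
\item If $n\ge2$ and $L_v[x]>H_v(\Theta[x],\sigma)$ for all $v$, then $N[x]<J(\sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $g(0)=1$, and $\xi g(\xi)\to-\kappa$ at infinity. Partial fractions give
\[
\frac1{\xi g(\xi)}=-\frac1\kappa+\frac1\xi+\sum_v\frac{a_v}{\xi-v},\qquad a_v=\frac1{vg'(v)}>0 .
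\]
The left side vanishes at $\xi=k$, so $1/\kappa=1/k+\sum_va_v/(k-v)$. Multiplying by $q_kkx_k$ and summing gives \eqref{eq:A}. Multiplying by $q_kx_k$ instead, and using $v/(k-v)=k/(k-v)-1$, gives \eqref{eq:B}.

Let $z=z(\sigma)$ and $x_k^*=kz/(1+kz)$. Then $\sigma[x^*]=\sigma$, $N[x^*]=J(\sigma)$ and $x_k^*=zk(1-x_k^*)$. By \eqref{eq:shift},
\begin{equation}\label{eq:staticL}
\Theta[x^*]=z\sigma,\qquad L_v[x^*]=\frac{z\sigma}{1+vz}=H_v(z\sigma,\sigma).
\end{equation}
Both $H_v(\theta,\sigma)$ and $\theta-H_v(\theta,\sigma)$ are nondecreasing in $\theta$. In case 1, applying \eqref{eq:A} to $x$ and $x^*$ gives
\[
\Theta[x]+\sum_va_vH_v(\Theta[x],\sigma)\ge z\sigma+\sum_va_vH_v(z\sigma,\sigma).
\]
Hence $\Theta[x]\ge z\sigma$, and then $\Theta[x]-L_v[x]\ge z\sigma-L_v[x^*]$. Now \eqref{eq:B} gives $N[x]\ge N[x^*]$. In case 2, each of these inequalities is reversed and strict.
\end{proof}

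Along a solution of \eqref{eq:ode}, write $I_i=(I_{i,k})_k$. Let $\sigma$, $\Theta$ and $L_v$ denote the values of the above functions at the total profile $x=\sum_iI_i$. Set $s_{i,v}=L_v[I_i]/\Theta_i$. This is a weighted mean of the numbers $k/(k-v)$, so it is bounded. By \eqref{eq:shift}, and because $\Theta$ and the $L_v$ are coordinates, \eqref{eq:ode} with $\Theta_i>0$ is equivalent to
\begin{align}
\dot\Theta_i&=(\zeta_i\sigma-\gamma_i-u_i)\Theta_i,\label{eq:theta}\\
\dot s_{i,v}&=\zeta_i\big[\sigma(1-s_{i,v})-vL_v\big],\quad L_v=\sum_j\Theta_js_{j,v}.\label{eq:s}
\end{align}

\subsection{Optimality among Time-Varying Strategies}
\begin{theorem}\label{thm:const}
Suppose that $\zeta_1=\dots=\zeta_m$, or that the network is regular. Then $C\ge C^*$ for every time-varying strategy and every admissible initial state of \eqref{eq:ode}.
\end{theorem}

\begin{proof}
\emph{Step 1: choice of horizons.} If some strain does not die out, let $i$ be such a strain of least weight, and choose $t_l\to\infty$ with $\inf_l\Theta_i(t_l)>0$. Otherwise let $i=1$ and $t_l=l$.

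Write $\Av f=\lim_lt_l^{-1}\int_0^{t_l}f$. After passing to a subsequence, this limit exists for the finitely many bounded functions used below. Put $\tilde x=\Av x$, $\tilde\sigma=\sigma[\tilde x]$ and $\tilde\Theta=\Theta[\tilde x]$. Averaging $\dot\Theta\le\sigma\max_j\zeta_j-\Theta\min_j\gamma_j$ shows that $\tilde\sigma>0$, since $\tilde\sigma=0$ would force $\tilde\Theta=1$.

\emph{Step 2: prevalence.} We claim that $N[\tilde x]\ge J(\tilde\sigma)$. On a regular network $\mathcal V$ is empty, and Lemma~\ref{lem:coord} applies at once. Otherwise all $\zeta_j$ equal some $\zeta$. Fix $v\in\mathcal V$ and put $s=s_{1,v}$. By \eqref{eq:theta} and \eqref{eq:s}, the function $d_j=\Theta_j(s_{j,v}-s)$ satisfies $\dot d_j=-(\gamma_j+u_j)d_j$. So $L_v=\Theta s+o(1)$, and
\begin{equation}\label{eq:scalar}
\dot s/\zeta=\sigma(1-s)-v\Theta s+o(1).
\end{equation}
Averaging gives $\Av(\sigma s)=\tilde\sigma-vL_v[\tilde x]$.

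Let $z=\tilde\Theta/\tilde\sigma$ and $s^*=1/(1+vz)$. The right side of \eqref{eq:scalar} equals
\[
vs^*(z\sigma-\Theta)-(\sigma+v\Theta)(s-s^*)+o(1).
\]
Multiply \eqref{eq:scalar} by $s-s^*$ and average. The left side has average zero, so $\Av\big((s-s^*)(z\sigma-\Theta)\big)\ge0$. Since $\Av(z\sigma-\Theta)=0$, this says that
\[
L_v[\tilde x]=\Av(\Theta s)\le z\,\Av(\sigma s)=z\big(\tilde\sigma-vL_v[\tilde x]\big).
\]
Thus $L_v[\tilde x]\le H_v(\tilde\Theta,\tilde\sigma)$, and Lemma~\ref{lem:coord} proves the claim.

\emph{Step 3: effort.} By \eqref{eq:theta},
\[
\frac1{t_l}\int_0^{t_l}u_j=\frac{\zeta_j}{t_l}\int_0^{t_l}\sigma-\gamma_j-\frac1{t_l}\log\frac{\Theta_j(t_l)}{\Theta_j(0)} .
\]
Since $\Theta_j\le1$ and $u_j\ge0$, the lower limit of the left side is at least $u_j^{\tilde\sigma}$. If strain $i$ does not die out, the last term tends to zero for $j=i$, and so $\zeta_i\tilde\sigma\ge\gamma_i$. If all strains die out, then $\tilde\sigma=\kappa$. In both cases $\sigma_i\le\tilde\sigma\le\kappa$.

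By the choice of $i$, we have $\Av\sum_jw_j\bar I_j\ge w_iN[\tilde x]$. Jensen's inequality, with the monotonicity and continuity of the costs, now gives
\[
C\ge c_1(\mathbf u^{\tilde\sigma})+c_2(w_iJ(\tilde\sigma))\ge C^*.\qedhere
\]
\end{proof}

\textit{Remark:} Theorem~\ref{thm:const} covers a single strain on every network considered here. It also covers scenarios I and II in the experiments of \cite{chen}, where $\zeta_1=\zeta_2$.

\section{Cost Reduction via Periodic Curing}\label{sec:per}
By \eqref{eq:s}, the distribution of strain $i$ over the degrees adjusts at a speed proportional to $\zeta_i$. When the speeds differ, the operator can exploit the lag by making the two strains oscillate out of phase.

\begin{theorem}\label{thm:per}
Let $m=2$, $n\ge2$, $\zeta_1\ne\zeta_2$, and $\max_i\gamma_i/\zeta_i<\sigma_0<\kappa$. There are a smooth positive periodic strategy with mean $\mathbf u^{\sigma_0}$ and a corresponding positive periodic solution of \eqref{eq:ode} whose mean total prevalence is strictly less than $J(\sigma_0)$, the limiting prevalence under the constant strategy $\mathbf u^{\sigma_0}$.
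\end{theorem}

\begin{proof}
Assume that $\zeta_1>\zeta_2$. Let $Z\subset(0,\infty)$ be a compact interval with $z(\sigma_0)$ in its interior, on which the left side of \eqref{eq:z} exceeds $\max_i\gamma_i/\zeta_i$. We will prescribe the ratios $z_i=\Theta_i/\sigma$ in the time variable $\tau=\int\sigma\,dt$, which makes \eqref{eq:s} linear.

\emph{Step 1: a linear periodic system.} For $z\in Z$ and $\omega>0$, let
\[
z_1=\tfrac z2+\epsilon\cos\omega\tau,\qquad z_2=\tfrac z2+\epsilon\sin\omega\tau .
\]
For each $v\in\mathcal V$ consider
\begin{equation}\label{eq:lin}
\frac{ds_{i,v}}{d\tau}=\zeta_i(1-s_{i,v}-v\ell_v),\quad \ell_v=z_1s_{1,v}+z_2s_{2,v}.
\end{equation}
At $\epsilon=0$ the system matrix is $-\operatorname{diag}(\zeta_i)(\mathrm{Id}+\frac{vz}2\mathbf 1\mathbf 1^{\top})$, which is Hurwitz. For small $\epsilon$ there is therefore a unique $2\pi/\omega$-periodic solution, and it is smooth in $(\tau,z,\epsilon)$. Write $s_{i,v}=s^*+\epsilon p_i+O(\epsilon^2)$, where $s^*=1/(1+vz)$. Then
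\[
\frac{dp_i}{d\tau}=-\zeta_i\Big[p_i+\frac{vz}2(p_1+p_2)+vs^*(\cos\omega\tau+\sin\omega\tau)\Big].
\]
As $\omega\to\infty$, uniformly in $z\in Z$, its periodic solution is
\[
p_i=\frac{\zeta_ivs^*}\omega(\cos\omega\tau-\sin\omega\tau)+O(\omega^{-2}).
\]
Let $\Av_\tau$ denote the mean over one period in $\tau$. We obtain
\begin{align*}
G_v&:=\Av_\tau(p_1\cos\omega\tau+p_2\sin\omega\tau)\\
&\phantom{:}=\frac{(\zeta_1-\zeta_2)vs^*}{2\omega}+O(\omega^{-2}).
\end{align*}
Fix $\omega$ so large that $G_v>0$ for all $v\in\mathcal V$ and $z\in Z$.

Averaging \eqref{eq:lin} gives $\Av_\tau s_{i,v}=1-v\Av_\tau\ell_v$ for both $i$. Substituting this into the mean of $\ell_v$ yields
\begin{equation}\label{eq:gain}
(1+vz)\Av_\tau\ell_v=z+\epsilon^2G_v+O(\epsilon^3)>z
\end{equation}
for all small $\epsilon>0$, uniformly in $z\in Z$.

\emph{Step 2: the epidemic and the strategy.} Define
\[
\sigma=\Big(\frac1\kappa+z_1+z_2+\sum_va_v\ell_v\Big)^{-1},\qquad\Theta_i=\sigma z_i,
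\]
and let $dt=d\tau/\sigma$. Let $I_i$ be the profile with coordinates $\Theta[I_i]=\Theta_i$ and $L_v[I_i]=\Theta_is_{i,v}$. By \eqref{eq:A}, $\sigma[I_1+I_2]=\sigma$. Finally, set
\[
u_i=\zeta_i\sigma-\gamma_i-\dot\Theta_i/\Theta_i .
\]
Then \eqref{eq:theta} and \eqref{eq:s} hold, so we have a periodic solution of \eqref{eq:ode}.

At $\epsilon=0$, \eqref{eq:A} and \eqref{eq:staticL} show that this solution is $I_{1,k}=I_{2,k}=\frac12kz/(1+kz)$. There $u_i>0$, by the choice of $Z$. Hence $I_{i,k}$, $S_k$ and $u_i$ are positive for small $\epsilon$.

\emph{Step 3: comparison.} Let $\tilde x$ be the mean of $I_1+I_2$ over one period in $t$, and let $\tilde\sigma=\sigma[\tilde x]$. For any continuous $f$ of the same period, the $t$-mean of $\sigma f$ is $\tilde\sigma\Av_\tau f$. Hence $\Theta[\tilde x]=z\tilde\sigma$, and \eqref{eq:gain} gives
\[
L_v[\tilde x]=\tilde\sigma\Av_\tau\ell_v>H_v(z\tilde\sigma,\tilde\sigma).
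\]
By Lemma~\ref{lem:coord}, $N[\tilde x]<J(\tilde\sigma)$. The $t$-mean of $u_i$ is $\zeta_i\tilde\sigma-\gamma_i$.

At $\epsilon=0$, the difference $\tilde\sigma-\sigma_0$ has opposite signs at the two endpoints of $Z$. This persists for small $\epsilon$, so some $z\in Z$ gives $\tilde\sigma=\sigma_0$.
\end{proof}

\begin{corollary}\label{cor:iff}
Let $m=2$, $n\ge2$ and $w_1=w_2$. Let $c_1(\mathbf u)=K_1u_1+K_2u_2$ and $c_2(y)=K_3y$, with positive constants. Suppose that \eqref{eq:Cstar} has a minimizer $\sigma_0$ with $\max_i\gamma_i/\zeta_i<\sigma_0<\kappa$. Then $C\ge C^*$ holds for all strategies and all admissible initial states if and only if $\zeta_1=\zeta_2$.
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{thm:const}. If $\zeta_1\ne\zeta_2$, the periodic regime of Theorem~\ref{thm:per} has curing cost $c_1(\mathbf u^{\sigma_0})$ and infection cost below $K_3w_1J(\sigma_0)$.
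\end{proof}

\section{Illustrative Examples}\label{sec:ex}
Take $\mathcal K=\{1,3\}$, with $P(1)=3/4$ and $P(3)=1/4$. Then $q_1=q_3=1/2$ and $\kappa=2$.

\subsection{Coexistence under Degree-Dependent Curing}
Let $\zeta_1=\zeta_2=1$. Suppose that strain 1 is cured quickly at the hubs, with $\mu_{1,1}=3$ and $\mu_{1,3}=1/3$, while $\mu_{2,1}=\mu_{2,3}=1$. Then $\theta=(1/4,1/4)$ solves \eqref{eq:equil}, with $S^*=(1/2,1/2)$. By Theorem~\ref{thm:main}, the state $I_1^*=(3/8,1/8)$, $I_2^*=(1/8,3/8)$ is globally asymptotically stable. This holds for all recovery laws with these four means, whether exponential, deterministic or heavy-tailed.

\subsection{Improving on the Constant Optimum}
In \eqref{eq:ode}, let $\zeta_1=2$, $\zeta_2=1$ and $\gamma_1=\gamma_2=1/2$. Take $w_1=w_2=1$, $K_1=K_2=5$ and $K_3=26$. At $\sigma_0=5/8$ we have $z=1$, $J=9/16$ and $J'=-15/26$. The convex objective in \eqref{eq:Cstar} is stationary there, so $\mathbf u^{\sigma_0}=(3/4,1/8)$ and $C^*=19$. Theorem~\ref{thm:per} gives a periodic regime with the same mean curing rates and cost strictly below $19$.

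\section{Conclusion}\label{sec:concl}
On an uncorrelated network with constant infectivity, competing SIS strains approach a set of equilibria that depends on the recovery laws only through their means. Equilibrium-based design therefore remains valid for any number of strains and for protocols that depend on degree and infection age. With exponential recovery and node-uniform curing, constant strategies are optimal when the spreading rates are equal, and they can fail to be optimal otherwise.

Our proof of the latter fact is perturbative and does not determine the largest possible saving. The stability proof uses the absence of degree correlations in \eqref{eq:grad}, and we do not know whether Corollary~\ref{cor:excl} extends to all undirected correlated networks.

\end{document}
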